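# Approximating global cuts and vertex separators with monotone submodular costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone submodular cost given by a value oracle, minimum $(s,t)$-cut has a polynomial lower bound on its approximation factor, and any constant factor takes $2^{\Omega(n)}$ queries. We show that in undirected graphs the problem is far easier when no terminals are prescribed. For both minimum edge cuts and minimum vertex separators, and for every fixed $\epsilon>0$, a randomized algorithm achieves the factor $\epsilon\ln n$ in polynomial time, and the constant factor $O(1/\epsilon)$ in time $\exp(O(n^{\epsilon}))$. On the negative side, constant factors below 2 for cuts and below 4 for separators require $\exp(n^{\Omega(1)})$ queries. Whether some constant factor is achievable in polynomial time remains open.

## 1 Introduction

We study the cheapest way to disconnect an undirected graph $G=(V,E)$ with $n$ nodes when costs are not additive. Throughout, the cost $f$ is a normalized ($f(\emptyset)=0$), monotone, submodular function given by a value oracle.

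**Definition 1.** *In the **cut problem**, $f$ is defined on $2^E$, and we minimize $f(\delta X)$ over $\emptyset\ne X\subsetneq V$, where $\delta X$ is the set of edges leaving $X$. In the **separator problem**, $G$ is not complete, $f$ is defined on $2^V$, and we minimize $f(S)$ over the sets $S$ for which $G-S$ has at least two components.*

Jegelka and Bilmes [1] introduced the first problem as edge-submodular graph cuts. Their motivation was the second, with $f$ the joint entropy of the random variables at the nodes. They gave approximation factors polynomial in $n$, and a lower bound of $n^{1/3-\epsilon}$ for $(s,t)$-cuts, later raised to $\Omega(\sqrt{n/\log n})$ [2]. With paths of constant length, their construction also shows that any constant factor for $(s,t)$-cuts needs $2^{\Omega(n)}$ queries. These bounds reach the problem without terminals only through a non-monotone cost. This leaves open the case of monotone costs, which includes entropy.

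We show that no comparable bound holds there. For every sufficiently large $\alpha$, both problems have a randomized $\alpha$-approximation with running time
$$
n^{O(k)}\,(\log n)^{2^{O(k)}},\qquad\text{where } k=1+\frac{\ln n}{\alpha}.
$$
For fixed $\epsilon\in(0,1)$ and large $n$, this gives the following.

| Approximation factor | Running time |
|---|---|
| $\epsilon\ln n$ | $n^{O(1/\epsilon)}$ |
| $O(\log n/\log\log n)$ | $n^{O(\log\log n)}$ |
| $O(1/\epsilon)$ | $\exp(O(n^\epsilon))$ |

In particular, neither problem has a polynomial-time approximation threshold of the form $c\ln n$. No relation between $f$ and $G$, such as a Markov property, is assumed. Section 2 shows that small constant factors need $\exp(n^{\Omega(1)})$ queries, and Section 3 gives the algorithms. We do not close the gap between these constants and $\epsilon\ln n$ in polynomial time. The constants in our algorithm are large, and we have not optimized them.

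To our knowledge, the previously published factors for general $f$ and $G$ are all polynomial [1, 2]. Better results exist in special cases. If $f$ counts edge labels, the cut problem is hedge connectivity, which has a randomized approximation scheme [3] and a deterministic $O(\log n)$-approximation [4]. The random contraction method of [3] extends to quotients of certain polymatroids [5], but there the polymatroid describes the constraint and the cost is additive. The closest work is that of Fomin et al. [6], who give an approximation scheme for the cut problem with arbitrary monotone submodular costs on planar graphs. For separators whose cost is the number of node colors used, Zhang and Modiano [7] obtain a factor equal to the size of the largest color class.

We draw on several known ideas. The lower bound uses the hidden-set technique of [8, 9]. Our packing step follows the primal-dual approach to submodular covering [10], and adding edges between inseparable nodes is familiar from treewidth algorithms [11]. Comparing random walks from neighboring points through entropy increments comes from the study of harmonic functions [12, 13]. We guess the labels of a sample as in [14], with a sample size governed by relative entropy as in [15]. As in [6], we repeatedly guess part of the optimum and charge it against the cost. The running time for constant $\alpha$ resembles that of [16] for unique games, although we use no spectral arguments.

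## 2 Hardness

We first show that separators are at least as hard as cuts, and then bound the factors attainable for each.

### 2.1 Cuts reduce to separators

Take an instance of the cut problem. Parallel edges are always cut together, so we may merge them and assume that $G$ is simple. Subdivide every edge once, which gives a graph $G'$ on the node set $V\cup E$, of size at most $n^2$. Set
$$
f'(Y)=f(Y\cap E)+(f(E)+1)\,|Y\cap V|.
$$
Every cut of $G$ is a separator of $G'$ with the same cost. Conversely, let $Y$ be a separator of $G'$. If $Y$ meets $V$, then every cut of $G$ is cheaper than $Y$. Otherwise deleting the edges $Y$ disconnects $G$, so $Y$ contains a cut, of cost at most $f'(Y)$. Hence it suffices to give algorithms for separators.

### 2.2 Lower bounds for cuts and separators

**Theorem 1 (Lower bounds).** *Fix $\epsilon\in(0,1)$. For infinitely many $n$, any randomized algorithm that finds a $(4-\epsilon)$-approximate separator with probability at least $1/2$ needs $\exp(\Omega(n^{1/4}))$ queries. For $(2-\epsilon)$-approximate cuts, it needs $\exp(\Omega(n^{1/2}))$ queries. Both bounds hold even if $f$ is the entropy function of a discrete distribution (not required to factor over $G$).*

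*Proof.* Start with the complete graph on $N$ nodes, called hubs, and replace each edge by a path with two inner nodes. Let $W$ be the set of inner nodes, so that $n=N^2$. Put $L=N-1$ and $r=\lceil(1/4+\gamma)L\rceil$ for a small constant $\gamma>0$.

Give the hubs independent uniform signs $\xi_i$. On each path whose ends have different signs, choose one of the two inner nodes uniformly and independently. Let $R$ be the set of chosen nodes, and define
$$
\begin{aligned}
f_0(X)&=\min\{|X\cap W|,\ L\}+L\,|X\setminus W|,\\
f_R(X)&=\min\big\{|(X\cap W)\setminus R|+\min\{|X\cap R|,r\},\ L\big\}+L\,|X\setminus W|.
\end{aligned}
$$
A separator contains a hub or meets at least $N-1$ paths, so its $f_0$-cost is at least $L$. Unless all signs agree, $R$ is a separator with $f_R(R)\le r$.

Fix a query $X$. If $f_R(X)\ne f_0(X)$, then $|X\cap R|>r$ and $|(X\cap W)\setminus R|<L-r$. Fix a set $X'\subseteq W$ of size $L$ that contains, or is contained in, $X\cap W$. In either case a difference implies $|X'\cap R|>r$.

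Let $q_{ij}\in\{0,1,2\}$ count the nodes of $X'$ on the path between hubs $i$ and $j$, and put $Z=\sum_{i<j}q_{ij}\xi_i\xi_j$. Given the signs, $|X'\cap R|$ is a sum of at most $L$ independent $\{0,1\}$ variables, with total mean $(L-Z)/4$. We have $\|Z\|_2\le\sqrt{2L}$. For polynomials of degree two in uniform signs, $\|Z\|_p\le(p-1)\|Z\|_2$ for all $p\ge2$ [17, Theorem 9.21]. Markov's inequality with $p=\gamma\sqrt{2L}/e$ gives $\Pr(|Z|>2\gamma L)\le e^{-p}$. Together with Hoeffding's inequality,
$$
\Pr\big(f_R(X)\ne f_0(X)\big)\le e^{-p}+e^{-\gamma^2L/2}=e^{-\Omega(\sqrt N)}.
$$

Now fix the coins of the algorithm, run it on $f_0$, and count its output as one more query. If it makes at most $e^{c\sqrt N}$ queries for a small enough $c>0$, then with probability $1-o(1)$ all answers agree with $f_R$. On $f_R$ it then pays at least $L$, while the optimum is at most $r$. For small $\gamma$ and large $N$ we have $L/r>4-\epsilon$.

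For cuts, use the complete graph itself. Let $W$ be its edge set, $R$ the cut defined by the signs, and $r=\lceil(1/2+\gamma)L\rceil$. Now $|X'\cap R|=(L-Z)/2$, and the same argument applies.

On $W$, the function $f_R$ is the rank function of a truncated direct sum of a free and a uniform matroid. This matroid is representable over a sufficiently large finite field. Evaluating the representing linear forms at a uniform point gives variables with joint entropy $f_R$, measured in field symbols. Each hub receives $L$ further independent symbols. ∎

## 3 Approximation Algorithms

We count an oracle call, or an operation on real numbers (including a logarithm or exponential), as one step.

**Theorem 2 (Approximation for monotone submodular costs).** *Let $G$ be undirected, and let $f$ be normalized, monotone and submodular. Let $\alpha\ge5\cdot10^4$ and $k=1+(\ln n)/\alpha$. For both the cut problem and the separator problem, a randomized algorithm finds an $\alpha$-approximate solution with probability at least $1/2$ in time $n^{O(k)}(\log n)^{2^{O(k)}}$.*

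The table in Section 1 follows by taking $\alpha=\epsilon\ln n$, $\alpha=C\ln n/\ln\ln n$ and $\alpha=C/\epsilon$, for a large constant $C$.

By Section 2.1 we only treat separators, and we may assume $n\ge16$. Fix an optimal separator $S$ and a partition of $V\setminus S$ into nonempty sets $A,B$ with no edge between them. By trying all nonadjacent pairs, we may assume that we know nodes $s\in A$ and $t\in B$. The separator that we return need not separate $s$ from $t$.

If $f(S)=0$, then the nodes of cost zero other than $s,t$ form a separator of cost zero. Otherwise one of the numbers $2^if(\{v\})$, with $v\in V$ and $0\le i\le\lceil\log_2n\rceil$, lies between $f(S)$ and $2f(S)$. We try them all and rescale, so that
$$
1/2\le f(S)\le1 .
$$
Runs with wrong guesses obey the same time bound and output only genuine separators. We keep the cheapest separator found.

### 3.1 Moves and fill edges

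We maintain a supergraph $H$ of $G$ on $V$ in which $s$ and $t$ are nonadjacent. It is *valid* if it has no edge between $A$ and $B$. Let $D$ be the set of common neighbors of $s$ and $t$ in $H$, and let $U=V\setminus D$. If $H$ is valid, then $D\subseteq S$.

A *move* at $u\in U$ is a pair $(w,z)$ of nodes in $U$ such that $uw$ and $wz$ are edges of $H$, $z\ne u$, and $uz$ is not an edge of $H$. Its *load* is the indicator vector of $\{w,z\}\setminus\{s,t\}$. The load is nonzero because $s$ and $t$ are nonadjacent. We pack loads into the polymatroid
$$
\mathcal P_f=\{x\in\mathbb R_+^V:\ x(X)\le f(X)\text{ for all }X\subseteq V\}.
$$

**Lemma 1.** *Given $x\in\mathcal P_f$, $\beta>0$ and $u\in U$, we can find in polynomial time either*

*(a) a separator of $G$, whose cost is at most $x(V)+2\beta+1$ if $H$ is valid, or*

*(b) a distribution $\mu_u$ on the moves at $u$ whose expected load $\ell_u$ satisfies $x+\beta\ell_u\in\mathcal P_f$.*

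*Proof.* Start with $y=x$. For each move in turn, add to $y$ the largest multiple of its load that keeps $y$ in $\mathcal P_f$. This takes at most three submodular minimizations [18], one for each nonempty intersection of a set with the support of the load. It also yields a tight set (a set $X$ with $y(X)=f(X)$) that meets this support. If the multipliers sum to at least $\beta$, then normalizing them gives (b).

Otherwise, let $T$ be the union of the tight sets found. Tight sets stay tight as $y$ grows, and they are closed under union. Hence $f(T)=y(T)\le x(V)+2\beta$. The set $Q=T\setminus\{u,s,t\}$ meets every move at $u$.

Since $u\notin D$, one of $s,t$ is distinct from $u$ and not adjacent to it. On a path in $H-D$ from $u$ to that node, take the first node $z\ne u$ that is not adjacent to $u$, and its predecessor $w$. Then $(w,z)$ is a move, so the path meets $Q$. Thus $Q\cup D$ is a separator of $H$, and hence of $G$. If $H$ is valid, then $f(D)\le1$, which gives (a). ∎

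Suppose that $H$ is valid and that (b) holds at every $u\in U$. Put $\eta=1/\beta$. Then
$$
P(u,z)=\sum_w\mu_u(w,z)
$$
is a Markov chain on $U$ that always steps to a non-neighbor. For every $u\in U$, including the nodes of $S$,
$$
\Pr_{(w,z)\sim\mu_u}\big(\{w,z\}\cap S\ne\emptyset\big)\le\ell_u(S)\le f(S)/\beta\le\eta. \tag{1}
$$
A move that starts in $A$ and avoids $S$ ends in $A$, and the same holds for $B$. We use this chain to find a new edge that keeps $H$ valid. Edges cannot be added forever, so case (a) must eventually occur.

### 3.2 A logarithmic approximation via stopped walks

We write $\mathrm{Ent}$ for entropy and $\mathrm{KL}$ for relative entropy, both in natural units. By Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

Consider a finite Markov chain in which each state $\omega$ has an output in $V$ and a stopping probability $\kappa(\omega)\in(0,\bar\kappa]$, where $\bar\kappa\le1/2$. At $\omega$, the walk stops with probability $\kappa(\omega)$ and otherwise takes a step. Let $\pi_\omega$ be the distribution of the output at the stopping state, for the walk started at $\omega$. These distributions can be computed by solving a linear system.

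**Lemma 2.** *Let $\omega^*$ minimize $\mathrm{Ent}(\pi_\omega)$, and write $\pi^*=\pi_{\omega^*}$. Let $\omega_1,\omega_2$ be the next two states of the chain started at $\omega^*$ and run without stopping. Then*
$$
\mathbb E\,\mathrm{KL}(\pi_{\omega_1}\|\pi^*)\le2\kappa(\omega^*)\ln n,\qquad
\mathbb E\,\mathrm{KL}(\pi_{\omega_2}\|\pi^*)\le8\bar\kappa\ln n .
$$

*Proof.* Every mixture $\pi=\sum_jc_j\pi_j$ satisfies
$$
\sum_jc_j\,\mathrm{KL}(\pi_j\|\pi)=\mathrm{Ent}(\pi)-\sum_jc_j\,\mathrm{Ent}(\pi_j).
$$
Fix $i\in\{1,2\}$. Let $c_\omega$ be the probability that the stopped walk takes at least $i$ steps and is at $\omega$ after step $i$. Then $\pi^*$ is a mixture of the $\pi_\omega$, with weights $c_\omega$, and of point masses, with total weight $c_0=1-\sum_\omega c_\omega$. By the choice of $\omega^*$,
$$
\sum_\omega c_\omega\,\mathrm{KL}(\pi_\omega\|\pi^*)\le\mathrm{Ent}(\pi^*)-(1-c_0)\,\mathrm{Ent}(\pi^*)\le c_0\ln n .
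$$
Finally, $c_\omega\ge2^{-i}\Pr(\omega_i=\omega)$. We have $c_0=\kappa(\omega^*)$ for $i=1$, and $c_0\le2\bar\kappa$ for $i=2$. ∎

This lemma already gives a simple algorithm.

**Proposition 1.** *For monotone submodular costs, both problems of Definition 1 have a deterministic polynomial-time $O(\log n)$-approximation.*

*Proof.* Take $x=0$ and $\beta=20\ln n$, and start with $H=G$. If Lemma 1 finds no separator, apply Lemma 2 to the chain $P$, with each state as its own output and $\kappa=1/(4\ln n)$. By Pinsker's inequality, we obtain nodes $u,z$ with $P(u,z)>0$ such that $\pi_u$ and $\pi_z$ are at total variation distance at most $1/2$.

The stopped walk takes at most $1/\kappa$ steps in expectation. By (1), a walk started in $A$ ends in $A$ with probability at least $1-\eta/\kappa=4/5$, and likewise for $B$. If one of $u,z$ were in $A$ and the other in $B$, the distance would be at least $3/5$. So we can add the new edge $uz$ and keep $H$ valid. After fewer than $n^2$ additions, Lemma 1 returns a separator of cost at most $2\beta+1$. ∎

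### 3.3 Restricted walks

When $\beta$ is much smaller than $\ln n$, this argument fails. Inequality (1) lets us trust the walk for only about $\beta$ steps, while a fill edge needs about $\ln n$ steps.

We resolve this as follows. If the walk changes sides near a node much less often than (1) allows, we can lower the stopping probability there. If instead it changes sides at a noticeable rate, we can locate these changes from a small sample. They reveal part of $S$, which we add to $x$. A node of $S$ may send the walk to both sides, so we always measure changes on the *second* step from a node.

Set
$$
\theta=\frac1{100},\qquad\beta=\frac\alpha5,\qquad\eta=\frac1\beta\le\theta^2,\qquad\tau=\frac{\theta^2}{\ln n}.
$$
Fix $H$, $x$ and the distributions $\mu_u$. For the analysis, define for $v\in U$
$$
\phi(v)=P(v,A),\qquad\sigma(v)=\mathbf 1[\phi(v)\ge1/2].
$$
If $H$ is valid, then $\phi\ge1-\eta$ on $A$ and $\phi\le\eta$ on $B$. So $\sigma$ is 1 on $A$ and 0 on $B$, and it assigns a side to each node of $S\cap U$.

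Let $\nu_u(z,z')=P(u,z)P(z,z')$, and call $(z,z')$ a *switch* if $\sigma(z)\ne\sigma(z')$. For valid $H$, a switch requires that $z\in S$ or that the move at $z$ meets $S$. By (1),
$$
\nu_u(\text{switches})\le2\eta. \tag{2}
$$

The algorithm marks each node as *tested* or *untested*. It also maintains sets $R_u\subseteq U$ and $R_{p,u}\subseteq U$ for all $p,u\in U$. The *restricted chain* has the states $(p,u)\in U\times U$, which record the previous and the current node. From $(p,u)$ it draws $z$ from $P(u,\cdot)$ conditioned on $R_u\cap R_{p,u}$, and goes to $(u,z)$. The output of $(p,u)$ is $u$, and its stopping probability is
$$
\kappa_u=\begin{cases}\eta/\theta&\text{if $u$ is untested,}\\ \tau/\theta&\text{if $u$ is tested.}\end{cases}
$$
Put $\bar\kappa=\max\{\eta,\tau\}/\theta$. Then $\bar\kappa\le\theta$ and $\bar\kappa\ln n=O(k)$. We use two invariants.

**(I1)** For all $p,u$ we have $P(u,R_u)\ge1-2\theta$ and $P(u,R_{p,u})\ge1-\theta$. If $u$ is untested, then $R_u=U$ and $R_{u,z}=U$ for all $z$.

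**(I2)** If $u$ is tested, then the switches $(z,z')$ with $z\in R_u$ and $z'\in R_z\cap R_{u,z}$ have total $\nu_u$-measure at most $\tau$.

Let $h(\omega)=\sum_a\pi_\omega(a)\sigma(a)$, where $\pi_\omega$ now refers to the restricted chain.

**Lemma 3.** *If $H$ is valid and (I1) and (I2) hold, then $|h(p,u)-\phi(u)|\le9\theta$ for every state $(p,u)$.*

*Proof.* Let $u_0=u,u_1,u_2,\dots$ be the current nodes of the chain started at $(p,u)$ and run without stopping. Let $J$ be the index at which the stopped walk ends, so that $h(p,u)=\mathbb E\,\sigma(u_J)$. We have $\Pr(J=0)\le\theta$.

By (I1), each step conditions $P$ on an event of probability at least $1-3\theta$. Moreover, $\sigma$ agrees with the indicator of $A$ outside $S$. Hence $|\mathbb E\,\sigma(u_1)-\phi(u)|\le3\theta+\eta\le4\theta$.

Given the state at time $i$, the pair $(u_{i+1},u_{i+2})$ has density at most $(1-3\theta)^{-2}\le2$ with respect to $\nu_{u_i}$. It also obeys the restrictions in (I2). So it is a switch with probability at most $4\eta$ if $u_i$ is untested, by (2), and at most $2\tau$ if $u_i$ is tested. Both bounds are at most $4\theta\kappa_{u_i}$. The event $J\ge i$ depends only on the states and stopping decisions before time $i$. Therefore
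$$
\Pr\big(J\ge1,\ \sigma(u_J)\ne\sigma(u_1)\big)\le\sum_{i\ge0}\mathbb E\big[\mathbf 1[J\ge i]\cdot4\theta\kappa_{u_i}\big]=4\theta\sum_{i\ge0}\Pr(J=i)=4\theta .
$$
The three errors sum to $9\theta$. ∎

### 3.4 A phase of tests

A *phase* is the following deterministic procedure. Its input is $x\in\mathcal P_f$, and it starts with $H=G$. Put $\Delta=16\bar\kappa\ln n/\theta^2=O(k)$.

1. Apply Lemma 1 at every $u\in U$. If it finds a separator, output that separator and stop. Otherwise mark all nodes untested, and set all $R_u$ and $R_{p,u}$ to $U$.

2. Compute all $\pi_\omega$ for the restricted chain. Choose a state $\omega^*=(p,u)$ whose distribution $\pi^*$ has minimum entropy.

3. If $u$ is untested, call a state $\omega$ *near* if $\mathrm{KL}(\pi_\omega\|\pi^*)\le\Delta$, and let
$$
\Gamma=\{(z,z'):\text{ both }(u,z)\text{ and }(z,z')\text{ are near}\},\qquad F_z=\{z'\in R_z:(z,z')\notin\Gamma\}.
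$$
Record a *test*, which consists of $\omega^*$, $\Gamma$ and all current distributions $\mu_v$ and $\pi_\omega$. Then set
$$
R_u\leftarrow\{z\in R_{p,u}:P(z,F_z)\le\theta\},\qquad R_{u,z}\leftarrow U\setminus F_z\quad\text{for each $z$ in the new }R_u .
$$
Mark $u$ as tested and return to Step 2.

4. If $u$ is already tested, choose a successor $(u,z)$ of $\omega^*$ that minimizes $\mathrm{KL}(\pi_{(u,z)}\|\pi^*)$. If $\{u,z\}=\{s,t\}$, stop. Otherwise add the edge $uz$ to $H$, update $D$ and $U$, and return to Step 1.

A test at $u$ is *loud* if the switches in $\Gamma$ have $\nu_u$-measure greater than $\tau$. The algorithm cannot evaluate this condition, and it proceeds as though no test were loud. A loud test is *productive* if $H$ is valid and (I2) holds at the moment it is recorded.

**Lemma 4.** *A phase maintains (I1), runs in polynomial time and records at most $n^3$ tests. It either outputs a separator of cost at most $x(V)+2\beta+1$ or records a productive test.*

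*Proof.* Consider Step 3, and let $\rho$ be the distribution of the next two nodes $(z,z')$ of the restricted chain from $\omega^*$. By Lemma 2 and Markov's inequality, each of the next two states fails to be near with probability at most $\theta^2/2$. Thus $\rho(\Gamma)\ge1-\theta^2$.

Since $u$ is untested, the only restrictions on these two steps are $z\in R_{p,u}$ and $z'\in R_z$. On such pairs $\rho\ge\nu_u$. Hence
$$
\sum_{z\in R_{p,u}}P(u,z)\,P(z,F_z)\le\theta^2 .
$$
The nodes of $R_{p,u}$ left out of the new $R_u$ therefore have $P(u,\cdot)$-measure at most $\theta$, and $P(u,R_u)\ge1-2\theta$. Also $P(z,R_{u,z})\ge1-\theta$ by construction. So (I1) is maintained.

Each edge added in Step 4 is new, and there are at most $n$ tests for each graph $H$. This bounds the time and the number of tests.

We claim that $H$ is valid and (I2) holds until the first loud test is recorded. After Step 1, (I2) is vacuous. Consider a test at $u$ that is not loud. After the update, every pair with $z\in R_u$ and $z'\in R_z\cap R_{u,z}$ lies in $\Gamma$, so (I2) holds at $u$. It persists at the other tested nodes because the sets only shrink.

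In Step 4, Lemma 2 gives $\mathrm{KL}(\pi_{(u,z)}\|\pi^*)\le2(\tau/\theta)\ln n=2\theta$. By Pinsker's inequality and Lemma 3,
$$
|\phi(u)-\phi(z)|\le\sqrt\theta+18\theta<1-2\eta .
$$
Thus $uz$ does not join $A$ to $B$. In particular $\{u,z\}\ne\{s,t\}$, and $H$ remains valid. This proves the claim.

So the first loud test, if there is one, is productive. If there is none, the phase stops in Step 1 with a valid $H$, and Lemma 1 bounds the cost. ∎

### 3.5 Approximation via local prediction

A productive test lets us find a vector that has a constant fraction of its mass on $S$. The reason is that one sample from $\pi^*$ serves to estimate $h$ at all near states. Put
$$
K=e^{(\Delta+1)/\theta}=2^{O(k)},\qquad m=\Big\lceil\frac{K^2\ln(24/\tau)}{2\theta^2}\Big\rceil=2^{O(k)}\log\log n .
$$

**Lemma 5.** *From any test recorded in a phase with input $x$, we can generate in time $\mathrm{poly}(n,m)$ a random vector $y\ge0$ with $x+y\in\mathcal P_f$. If the test is productive, then with probability at least $2^{-m-1}$,*
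$$
y(S)\ge\beta\tau/3\qquad\text{and}\qquad y(V)\le5\,y(S). \tag{3}
$$

*Proof.* Let the test be at $u$. Draw $a_1,\dots,a_m$ independently from $\pi^*$, and draw independent uniform bits $b_1,\dots,b_m$. For each near state $\omega$, compute
$$
\hat h(\omega)=\frac1m\sum_{j=1}^m b_j\min\Big\{\frac{\pi_\omega(a_j)}{\pi^*(a_j)},\,K\Big\}.
$$
*Flag* a pair $(z,z')\in\Gamma$ unless $\hat h(u,z)$ and $\hat h(z,z')$ are both at least $3/4$ or both at most $1/4$. Let $\Lambda$ be the set of flagged pairs. Define
$$
y=\frac\beta2\ \mathbb E\Big[\mathbf 1[(z,z')\in\Lambda]\cdot\mathbf 1_{\{z,w',z'\}\setminus\{s,t\}}\Big],\qquad z\sim P(u,\cdot),\quad(w',z')\sim\mu_z .
$$
Then
$$
x+y\le\tfrac12(x+\beta\ell_u)+\tfrac12\sum_zP(u,z)\,(x+\beta\ell_z).
$$
The right side is a convex combination of points of $\mathcal P_f$, so $x+y\in\mathcal P_f$.

Now let the test be productive. Condition on the event that $b_j=\sigma(a_j)$ for all $j$. This event has probability $2^{-m}$ and leaves the distribution of the $a_j$ unchanged.

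We first bound the error of the estimates. In the sum that defines $\mathrm{KL}(\pi_\omega\|\pi^*)$, the negative terms total at least $-1$, because $c\ln(c'/c)\le c'-c$. So for a near state,
$$
\pi_\omega\big(\{a:\pi_\omega(a)>K\pi^*(a)\}\big)\le\frac{\Delta+1}{\ln K}=\theta .
$$
Hence the mean of $\hat h(\omega)$ is within $\theta$ of $h(\omega)$. By Hoeffding's inequality, $\hat h(\omega)$ deviates from its mean by more than $\theta$ with probability at most $2e^{-2\theta^2m/K^2}\le\tau/12$.

Let $\Xi$ be the set of pairs in $\Gamma$ for which one of the two estimates deviates in this way. Then $\mathbb E\,\nu_u(\Xi)\le\tau/6$, so $\nu_u(\Xi)\le\tau/3$ with probability at least $1/2$. Assume that this holds.

For $(z,z')\in\Gamma\setminus\Xi$, Lemma 3 shows that the two estimates are within $11\theta=0.11$ of $\phi(z)$ and $\phi(z')$, respectively. This has two consequences.

- If the pair is not flagged, then $\phi(z)$ and $\phi(z')$ lie on the same side of $1/2$. So every switch in $\Gamma\setminus\Xi$ is flagged.
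- If $z,z'$ are both in $A$ or both in $B$, then the pair is not flagged. Since $H$ is valid, every path $z,w',z'$ in $H$ with $(z,z')\in\Lambda\setminus\Xi$ therefore meets $S$.

Write $g=\nu_u(\Lambda\setminus\Xi)$. The test is loud, so the first fact gives $g\ge2\tau/3$, and then $\nu_u(\Lambda)\le g+\tau/3\le3g/2$. The second fact gives $y(S)\ge\beta g/2\ge\beta\tau/3$. Finally,
$$
y(V)\le\tfrac32\beta\,\nu_u(\Lambda)\le\tfrac94\beta g\le5\,y(S).\qquad∎
$$

*Proof of Theorem 2.* A *trial* starts with $x=0$ and runs
$$
M=\lfloor3/(\beta\tau)\rfloor+1=O(k)
$$
phases. After each phase, it picks one of the recorded tests uniformly at random, if there are any. It generates $y$ by Lemma 5 and replaces $x$ by $x+y$. Thus $x$ always lies in $\mathcal P_f$, and in particular $x(S)\le1$.

Call a phase successful if it outputs a separator of cost at most $x(V)+2\beta+1$, or if the vector added after it satisfies (3). By Lemmas 4 and 5, each phase is successful with probability at least $q=n^{-3}2^{-m-1}$, whatever happened before. So all $M$ phases are successful with probability at least $q^M$.

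Suppose they are. They cannot all satisfy (3), since that would give $x(S)\ge M\beta\tau/3>1$. Consider the first phase that outputs a separator of cost at most $x(V)+2\beta+1$. All vectors added before it satisfy (3), so its input has $x(V)\le5x(S)\le5$. The cost of this separator is at most
$$
2\beta+6\le(4\beta+12)\,f(S)\le\alpha f(S).
$$

Running $\lceil q^{-M}\rceil$ independent trials gives success probability at least $1-1/e$. The total time, over all guesses of $s$, $t$ and the scale, is
$$
\mathrm{poly}(n,m,M)\cdot n^{3M}\,2^{(m+1)M}=n^{O(k)}(\log n)^{2^{O(k)}}.
$$
For cuts, the reduction of Section 2.1 at most doubles $\ln n$, and hence at most doubles $k$. ∎
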